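# Single-Server Private Information Retrieval with Side Information When the Popularity Profile Is Known Only Through Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies single-server Popularity-Aware Private Information Retrieval with Side Information (PA-PIR-SI) for a user who does not know the popularity profile, but has independent samples from it that are hidden from the server. There are $K$ messages, the user holds $M\le K-3$ of them, and the demand must be perfectly private. Gomez-Leos and Heidarzadeh showed that exact knowledge of the profile allows a download smaller than the $K-M$ messages of the MDS Code scheme. We show that, with a bounded number of samples, such a saving is possible if and only if the bound is at least $\binom KM$. The converse covers nonlinear codes, and holds even if the profile is known to lie in an arbitrarily small open set. With exactly $\binom KM$ samples and $M\le K/2$, we determine the minimum download at every profile to within $O(M^2\log K)$ messages. For fixed $M$ and the uniform profile, the last sample lowers the download from $K-M$ to $(1+o(1))K/(M+1)$. Far fewer samples are needed if their number may be random and unbounded. For fixed $M$ and profiles whose largest popularity tends to zero, $M+o(1)$ samples on average are necessary and sufficient to download $(1+o(1))K/(M+1)$ messages while remaining private at all profiles. Our schemes work over any field with at least $K$ elements.

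## I. Introduction

Private Information Retrieval (PIR) asks how much a user must download in order to obtain one of $K$ messages without disclosing which one. With a single server, all $K$ messages are needed [1]. With several servers, the optimal download was found by Sun and Jafar [2]. Later work has treated, among other variants, unequal message popularities [3], side information [4], coded side information [5], and side information with leakage [6].

Side information makes a saving possible even with one server. Kadhe et al. [4] gave two schemes for a user who holds $M$ messages. The MDS Code scheme downloads $K-M$ messages and is private under any prior. The Partition-and-Code scheme downloads $\lceil K/(M+1)\rceil$ messages, and is private and optimal under the uniform prior.

Gomez-Leos and Heidarzadeh [7] introduced PA-PIR-SI, in which the demand follows an arbitrary popularity profile. They proved that the download is at least $K/(M+1)$. They also proposed the Randomized Code Selection (RCS) scheme, which chooses at random between the two schemes of [4], and showed that it beats the MDS Code scheme when $M+1$ divides $K$ and is less than $\sqrt K$. The selection probabilities are computed from the exact profile. In practice a profile is estimated from observed requests, and an arbitrarily small estimation error can destroy the privacy of RCS.

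In this work, we determine how far the assumption of a known profile can be weakened. We replace it by access to independent samples from the profile, which the server does not see, and we keep the requirement of perfect privacy. There are two answers.

- If the number of samples is bounded, there is a sharp threshold at $\binom KM$. Below it, no protocol that is private on an open set of profiles beats the MDS Code scheme. At the threshold, a single protocol is private and beats that scheme at every profile. As the bound grows, the known-profile capacity is approached.
- If the user may decide adaptively when to stop sampling, then $M+o(1)$ samples on average suffice to approach the bound of [7], for fixed $M$ and profiles whose largest popularity tends to zero. This number is optimal among protocols that are private at all profiles.

The converse for bounded sampling is algebraic. We show that the probability of a short answer is a polynomial in the profile with $\binom KM$ distinct linear factors, one for each possible side information set. Its degree is the number of samples.

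To our knowledge, sample access has not been studied in PA-PIR-SI. Diaz et al. [8] study general privacy mechanisms designed from samples, and bound the leakage caused by estimation error. Simulating an exact function of an unknown distribution is the Bernoulli factory problem [9], and Dughmi et al. [10] use such factories to obtain exact incentive compatibility from samples. We take the use of Pólya's theorem from Mossel and Peres [11]. We take the use of coupling from the past [12] for rational functions from Morina et al. [13]. The two-code architecture of our explicit schemes is that of RCS. The converses and the specific samplers are new.

## II. Problem Setup

Let $\mathcal K=\{1,\dots,K\}$, and let $\mathcal S$ be the family of its $M$-subsets. Throughout, $1\le M\le K-3$, and
$$
T=\binom KM,\qquad m=\binom{K-1}M,\qquad N=\Big\lceil\frac K{M+1}\Big\rceil,\qquad \Delta=K-M-N .
$$
Exactly $m$ sets in $\mathcal S$ avoid a given index. The restriction on $M$ ensures that $\Delta\ge1$.

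The server stores independent messages $X_1,\dots,X_K$, each uniform on $\mathbb F_q^n$ and of entropy $B$. Our schemes assume $q\ge K$. Our converses hold for all $q$ and $n$.

A *profile* is a probability vector $\Lambda=(\lambda_1,\dots,\lambda_K)$ with positive entries. The set $\mathcal P$ of profiles is the open simplex. For $S\subseteq\mathcal K$, we write $\lambda_S=\sum_{i\in S}\lambda_i$ and $\lambda_{\bar S}=\sum_{i\notin S}\lambda_i$. We also write
$$
\lambda_{\max}=\max_i\lambda_i,\qquad \sigma=\min_{S\in\mathcal S}\lambda_{\bar S}.
$$
Thus $\sigma$ is the total popularity outside the $M$ most popular messages.

As in [7], the side information index set $\mathbf S$ is uniform on $\mathcal S$. Given $\mathbf S=S$, the demand index $\mathbf W$ equals $w\notin S$ with probability $\lambda_w/\lambda_{\bar S}$. By Bayes' rule, the conditional law of $\mathbf S$ given $\mathbf W=w$ is
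$$
p_\Lambda(S\mid w)=\frac1{\lambda_{\bar S}Z_w},\qquad Z_w=\sum_{V\in\mathcal S:\,w\notin V}\frac1{\lambda_{\bar V}} . \tag{1}
$$

The user is not given $\Lambda$. It has access to samples $Y_1,Y_2,\dots$ drawn independently from $\Lambda$. These are independent of $(\mathbf W,\mathbf S)$ and of the messages, and the server does not observe the sampling. We consider two kinds of protocols.

- An *$L$-sample protocol* sends a query $Q$ with probability $\kappa(Q\mid w,S,y)$, where $y\in\mathcal K^L$ lists the first $L$ samples. This includes protocols that sometimes read fewer samples.
- A *sequential protocol* reads samples one at a time, stops almost surely, and then sends a query. Its decisions may depend on $(w,S)$, the samples read, and private randomness.

In both cases the rules do not depend on the true profile or on the message values. The set of queries is countable. The answer $A_Q$ to a query $Q$ is a function of the messages. We say that $Q$ *serves* $(w,S)$ if $H(X_w\mid A_Q,X_S)=0$. The requirements are as follows.

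1. *Decodability:* Every query that can be sent on input $(w,S)$ serves $(w,S)$.
2. *Privacy:* The protocol is *private at* $\Lambda$ if the query $\mathbf Q$ is independent of $\mathbf W$ when the true profile is $\Lambda$. It is *universally private* if it is private at every $\Lambda\in\mathcal P$.

The cost of a query is $d(Q)=H(A_Q)/B$. The *download* is $D(\Lambda)=\mathbb E\,d(\mathbf Q)$, and the rate is $1/D(\Lambda)$.[^1] Let $D^*(\Lambda)$ be the infimum of $D(\Lambda)$ over $0$-sample protocols that are private at $\Lambda$. Such protocols may be tailored to $\Lambda$, so $1/D^*(\Lambda)$ is the known-profile capacity studied in [7].

[^1]: This is how the rate of RCS is computed in [7]. Counting the entropy of the answer without conditioning on the query can only increase the download, so our converses also hold under that convention.

We use two results of [4]. The MDS Code scheme has one fixed query, of cost $K-M$, that serves every pair $(w,S)$. The Partition-and-Code scheme is a $0$-sample protocol that is private at the uniform profile and has download $N$, whether or not $M+1$ divides $K$.

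## III. A Motivating Example

Let $K=6$ and $M=1$, so the two schemes of [4] download $5$ and $3$ messages. For the profile proportional to $(2,1,1,1,1,1)$, the RCS scheme selects Partition-and-Code with probability $25/26$ when $(w,S)=(1,\{2\})$, and with probability $5/6$ when $(w,S)=(2,\{1\})$ [7, Section III].

Suppose that the true profile is proportional to $(a,1,1,1,1,1)$, and let $Q$ be the partition $\{\{1,2\},\{3,5\},\{4,6\}\}$. By (1),
$$
\mathbb P(Q\mid \mathbf W=1)=\frac15\cdot\frac{25}{26}\cdot\frac13,\qquad
\mathbb P(Q\mid \mathbf W=2)=\frac{a+4}{a+24}\cdot\frac56\cdot\frac13 .
$$
These probabilities agree only when $a=2$. Hence any error in $a$ violates privacy.

*Proposed Scheme:* A user with demand $w$ and side information $\{s\}$ draws six samples and picks $v\ne w$ uniformly at random. It runs Partition-and-Code if $Y_v\ne s$ and $Y_i\ne i$ for all $i\ne v$. Otherwise it runs the MDS Code scheme.

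Put $\Pi=\prod_{i=1}^6(1-\lambda_i)$. Partition-and-Code is selected with probability
$$
\frac15\sum_{v\ne w}\Pi\,\frac{1-\lambda_s}{1-\lambda_v}=\frac{\Pi\,(1-\lambda_s)Z_w}{5}.
$$
Multiplying by (1) gives $\Pi/5$, whatever $w$ and $s$ are. So the choice of code is independent of the demand. Moreover, given that Partition-and-Code is chosen, $s$ is uniform on the indices other than $w$, which is the condition under which that scheme is private.

The protocol is therefore universally private. Its download is $5-2\Pi$, which is about $4.34$ when $a=2$. Theorem 1 shows that five samples allow no saving at all.

## IV. Main Results

Define
$$
\Theta(\Lambda)=\prod_{S\in\mathcal S}\frac{K\lambda_{\bar S}}{K-M}.
$$
The factors have average $1$. Hence $0<\Theta(\Lambda)\le1$, and $\Theta=1$ at the uniform profile.

**Theorem 1.** *Suppose that an $L$-sample protocol is private at every profile in some nonempty open subset of $\mathcal P$. Then it is universally private, and at every $\Lambda\in\mathcal P$,*
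$$
D(\Lambda)\ \ge\
\begin{cases}
K-M, & L<T,\\
K-M-\Delta\,\Theta(\Lambda), & L=T,\\
K-M-\Delta\,6^{L-T}\sqrt{\Theta(\Lambda)}, & L>T.
\end{cases}
$$

**Theorem 2.** *Let $\alpha=K/(K-M)$ and $\rho=M/(K-1)$. There is a universally private $T$-sample protocol with*
$$
D(\Lambda)=K-M-c\,\Delta\,\Theta(\Lambda),\qquad c=\frac{(e\sqrt m)^{1-\alpha}}{1+(e^\alpha-1)\rho}.
$$
*Its download is less than $K-M$ at every profile. If $M\le K/2$, it exceeds the bound of Theorem 1 by $O(M^2\log K)$, with an absolute implied constant.*

**Theorem 3.**

*(a) For every integer $b\ge1$, there is a universally private $(T+2b+2)$-sample protocol such that*
$$
D(\Lambda)\le N+\Delta\Big(\frac bm+\frac2{\sigma b}\Big)\qquad\text{at every profile with }\ \sigma b\ge2\binom{K-1}{M-1}.
$$

*(b) For every compact $\Omega\subset\mathcal P$ and every $\varepsilon>0$, there are an integer $L$ and a universally private $L$-sample protocol with $D(\Lambda)\le D^*(\Lambda)+\varepsilon$ for all $\Lambda\in\Omega$.*

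**Theorem 4.** *Let $\bar L(\Lambda)$ denote the expected number of samples read by a sequential protocol.*

*(a) There is a universally private sequential protocol such that, at every profile,*
$$
D(\Lambda)\le N+\frac M\sigma,\qquad \bar L(\Lambda)\le M+1+\frac{M+1}{(1-\rho)^{M+1}\sigma^M}.
$$
*If $\eta=4M^2\lambda_{\max}<1$, then also $\bar L(\Lambda)\le M+(M+2)\eta/(1-\eta)$.*

*(b) Every universally private sequential protocol satisfies*
$$
\bar L(\Lambda)\ge M\,\frac{K-M-D(\Lambda)}{\Delta}\qquad\text{for all }\Lambda\in\mathcal P.
$$

**Remark 1.** At the uniform profile, the minimum download of a universally private protocol is exactly $K-M$ with $T-1$ samples. With $T$ samples it is $(1+o(1))K/(M+1)$, provided that $M^3\log K=o(K)$. One sample therefore multiplies the best rate by about $M+1$, and asymptotically closes the gap to the upper bound of [7].

**Remark 2.** Fix $M$, let $K\to\infty$, and suppose that $\lambda_{\max}\to0$. This includes the Zipf laws $\lambda_i\propto i^{-s}$ with $0\le s\le1$. Then $\sigma\to1$. Consider universally private protocols with download $(1+o(1))K/(M+1)$.

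- The least worst-case number of samples is $(1+o(1))\binom KM$. This follows from Theorem 1 and Theorem 3(a) with $K^{M-1}\ll b\ll K^M$.
- The least expected number of samples is $M+o(1)$, by Theorem 4.

**Remark 3.** For skewed profiles, the theorems also give the order of the second term. Fix $M\ge2$ and $\varepsilon>0$, and suppose that $\sigma\ge\varepsilon$ and $\lambda_{\max}\ge\varepsilon$, as for Zipf laws with $s>1$. By Theorem 3(a), $T+O(K^{M-1})$ samples give download $N+O(1)$.

Conversely, let $t_S=K\lambda_{\bar S}/(K-M)$. Then $\ln(1/\Theta)=\sum_S(t_S-1-\ln t_S)$, and all terms are nonnegative. For large $K$, every $S$ that contains the most popular index has $t_S\le1-\varepsilon/2$, and so contributes at least $\varepsilon^2/8$. Theorem 1 then shows that $T+\Omega(K^{M-1})$ samples are needed even for download $(1-\varepsilon)(K-M)$.

**Remark 4.** Data that the server also sees does not help. Suppose that a public request log is independent of the demand, the side information, the private samples and the messages, and that privacy is required given the log. For each value of the log, the protocol is an $L$-sample protocol, where $L$ counts only the private samples. So Theorem 1 applies however long the log is. Likewise, knowing the profile to any finite precision still leaves an open set of candidates.

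**Remark 5.** The threshold is a feature of perfect privacy. If the protocol of Theorem 4(a) is cut off after $L$ samples, then at each fixed profile its query law changes, in total variation, by an amount exponentially small in $L$. Theorem 3(b) gives no bound on $L$ and does not evaluate $D^*(\Lambda)$. We make no claim of computational efficiency in Theorems 2 and 3.

## V. Converse Proofs

The lemmas in this section and the next are proved in the Appendix.

Call a query *short* if $d(Q)<K-M$. The following facts are standard [4], [7].

**Lemma 1.** *(a) If $Q$ is short, then for every $S\in\mathcal S$ there is $w\notin S$ such that $Q$ does not serve $(w,S)$.*

*(b) If for every $w$ there is $S\not\ni w$ such that $Q$ serves $(w,S)$, then $d(Q)\ge N$.*

Let $F(\Lambda)$ be the probability that the query is short. If the protocol is private at $\Lambda$, then a query of positive probability has positive probability under every demand. By decodability, Lemma 1(b) applies to it. Hence
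$$
D(\Lambda)\ge NF(\Lambda)+(K-M)(1-F(\Lambda))=K-M-\Delta F(\Lambda). \tag{2}
$$

### A. Proof of Theorem 1

The main step is the following factorization.

**Lemma 2.** *Under the hypothesis of Theorem 1, the protocol is universally private, and $F=\Theta\,G$ on $\mathcal P$. Here $G=0$ if $L<T$, and otherwise $G$ is a homogeneous polynomial of degree $L-T$, possibly zero.*

If $L<T$, then $F=0$, and (2) gives the claim. If $L=T$, then $G$ is a constant. At the uniform profile we have $\Theta=1$ and $F\le1$, so $G\le1$, and (2) again gives the claim.

Now let $b=L-T>0$. Let $\Lambda_t$, $0\le t\le1$, be the line segment from the uniform profile $\Lambda_0$ to $\Lambda_1=\Lambda$. The function $\ln\Theta$ is concave and vanishes at $\Lambda_0$. Therefore
$$
\Theta(\Lambda_t)\ge\Theta(\Lambda)^t\ge\Theta(\Lambda)^{1/2}\qquad\text{for }0\le t\le\tfrac12 .
$$
Since $0\le F\le1$, the polynomial $t\mapsto G(\Lambda_t)$ has absolute value at most $\Theta(\Lambda)^{-1/2}$ on $[0,\frac12]$. Its degree is at most $b$.

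By the extremal property of Chebyshev polynomials [14], a real polynomial of degree at most $b$ that is bounded by $1$ on $[-1,1]$ is bounded by $(3+\sqrt8)^b\le6^b$ at the point $3$. The affine map from $[0,\frac12]$ onto $[-1,1]$ sends $1$ to $3$. Thus $G(\Lambda)\le6^b\Theta(\Lambda)^{-1/2}$, and (2) completes the proof. ∎

### B. Proof of Theorem 4(b)

We claim that a short query is never sent until $M$ distinct indices other than the demand have been sampled. This gives $\bar L(\Lambda)\ge MF(\Lambda)$, and the theorem then follows from (2).

Suppose that the claim fails. Then there are an input $(w,S)$, a short query $Q$, and a finite sequence $y$ with fewer than $M$ distinct entries other than $w$, with the following property. Given that the samples begin with $y$, the protocol stops after $y$ and sends $Q$ with some probability $\gamma>0$. This probability does not depend on the profile.

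Choose $V\in\mathcal S$ containing $w$ and all entries of $y$. By Lemma 1(a), there is $v\notin V$ such that $Q$ does not serve $(v,V)$. Consider the profile that spreads mass $1-\varepsilon$ evenly over $V$ and mass $\varepsilon$ evenly over its complement. Then $\lambda_{\bar V}=\varepsilon$, whereas $\lambda_{\bar U}\ge(1-\varepsilon)/M$ for every other $U\in\mathcal S$. By (1),
$$
\mathbb P(Q\mid\mathbf W=v)\le1-p_\Lambda(V\mid v)\to0\qquad\text{as }\varepsilon\to0 .
$$
On the other hand, $w\in V$, so $V$ does not appear in the sum $Z_w$. Hence $p_\Lambda(S\mid w)\ge1/Z_w\ge(1-\varepsilon)/(mM)$. Writing $|y|$ for the length of $y$, we obtain
$$
\mathbb P(Q\mid\mathbf W=w)\ge\frac\gamma m\Big(\frac{1-\varepsilon}M\Big)^{|y|+1}.
$$
This stays bounded away from zero, so privacy fails for small $\varepsilon$. ∎

## VI. Achievability Schemes

### A. Proof of Decodability and Privacy

Each of our schemes uses the samples only to select a protocol, which is then run with fresh randomness. Decodability is inherited from the selected protocol. Privacy follows from the next lemma, which extends the selection rule of RCS.

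**Lemma 3.** *For $i=1,\dots,r$, let protocol $i$ be a $0$-sample protocol that is private at a profile $\Lambda^i$ and has download $D_i$ there. Suppose that, under the true profile $\Lambda$, a user with input $(w,S)$ selects protocol $i$ with probability*
$$
F_i\,\frac{p_{\Lambda^i}(S\mid w)}{p_\Lambda(S\mid w)},
$$
*where $F_i$ does not depend on $(w,S)$, and otherwise runs the MDS Code scheme. The resulting protocol is private at $\Lambda$, and its download is $K-M-\sum_iF_i(K-M-D_i)$.*

Except in Section VI-D, we take $r=1$ and use Partition-and-Code, for which $p_{\Lambda^1}(S\mid w)=1/m$. We say that the user *accepts* when it selects this scheme. By (1) and Lemma 3, if
$$
\mathbb P(\text{accept}\mid w,S)=F(\Lambda)\,\frac{\lambda_{\bar S}Z_w}m\qquad\text{for all }w,S,\Lambda, \tag{3}
$$
then the protocol is universally private and $D=K-M-\Delta F$. It remains to design tests that satisfy (3) with $F$ large.

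### B. Proof of Theorem 2

The test in Section III assigns one sample to each set in $\mathcal S$. We average it over all assignments and then rescale it.

*Step 1:* The user draws samples $y=(y_1,\dots,y_T)$. For each $V\in\mathcal S$ with $w\notin V$, it forms a $T\times T$ zero-one matrix $R_V$, with rows indexed by $i\in\{1,\dots,T\}$ and columns by $U\in\mathcal S$:
$$
R_V(i,U)=\begin{cases}\mathbf 1[y_i\notin U],&U\ne V,\\ \mathbf 1[y_i\notin S],&U=V.\end{cases}
$$

*Step 2:* With $\operatorname{per}$ denoting the permanent, the user computes
$$
h(y)=\frac{\alpha^T}{m\,T!}\sum_{V\not\ni w}\operatorname{per}R_V
$$
and accepts with probability $c\,h(y)$.

The following lemma shows that Step 2 is well defined.

**Lemma 4.** *For all $w$, $S$ and $y$, we have $h(y)\le1/c$.*

Each of the $T!$ terms of $\operatorname{per}R_V$ is a product of independent indicators. Its expectation is $(\lambda_{\bar S}/\lambda_{\bar V})\prod_U\lambda_{\bar U}$. Since $\alpha^T\prod_U\lambda_{\bar U}=\Theta$, we get $\mathbb E\,h=\Theta\,\lambda_{\bar S}Z_w/m$. Thus (3) holds with $F=c\,\Theta$.

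Finally, let $M\le K/2$. Then $\alpha\le2$, $\alpha-1\le2M/K$ and $\ln m\le M\ln K$. Hence
$$
1-c\le(\alpha-1)\big(1+\tfrac12\ln m\big)+(e^2-1)\rho=O\Big(\frac{M^2\log K}K\Big).
$$
The gap to Theorem 1 is $(1-c)\Delta\Theta\le(1-c)K$. ∎

### C. Proof of Theorem 3(a)

We estimate each $1/\lambda_{\bar V}$ by a waiting time, as in inverse sampling [15]. The difficulty is to truncate the waiting times so that all of the estimates are biased by the same factor.

Associate an independent stream of samples with each $V\in\mathcal S$. Let $g_V$ be the number of samples in this stream that precede the first one outside $V$. Put $g=\sum_Vg_V$, and let
$$
c_V=\#\{\,j\in\mathbb Z:\ 0\le j\le g_V,\ \ j+(g-g_V)\le b\,\}.
$$

**Lemma 5.** *We have $\mathbb E\,c_V=\mathbb P(g\le b)/\lambda_{\bar V}$ for every $V$, and $\sum_{V\not\ni w}c_V\le m+b$ for every $w$. All of the $c_V$ can be computed by reading at most $T+2b+1$ samples.*

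*Step 1:* The user computes the $c_V$ and draws one further sample.

*Step 2:* If this sample lies outside $S$, the user accepts with probability $\sum_{V\not\ni w}c_V/(m+b)$. Otherwise it does not accept.

By Lemma 5, equation (3) holds with
$$
F=\frac m{m+b}\,\mathbb P(g\le b)\ \ge\ 1-\frac bm-\mathbb P(g>b).
$$
Let $\mu=\binom{K-1}{M-1}/\sigma$. Since $\sum_V\lambda_V=\binom{K-1}{M-1}$, we have
$$
\mathbb E\,g=\sum_V\frac{\lambda_V}{\lambda_{\bar V}}\le\mu,\qquad \operatorname{Var}g=\sum_V\frac{\lambda_V}{\lambda_{\bar V}^2}\le\frac\mu\sigma .
$$
If $b\ge2\mu$, Chebyshev's inequality gives $\mathbb P(g>b)\le4\mu/(\sigma b^2)\le2/(\sigma b)$. The claim follows from $D=N+\Delta(1-F)$. ∎

### D. Proof of Theorem 3(b)

We use Pólya's theorem [16]: if a homogeneous polynomial is positive on the closed simplex, then its product with any sufficiently high power of $x_1+\dots+x_K$ has nonnegative coefficients.

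Fix $\delta\in(0,1)$. Cover $\Omega$ by finitely many open neighborhoods $\Omega_i$ of profiles $\Lambda^i$, each with compact closure in $\mathcal P$, such that
$$
1-\delta\le\frac{p_{\Lambda^i}(S\mid w)}{p_\Lambda(S\mid w)}\le\frac1{1-\delta}\qquad\text{for all }\Lambda\in\Omega_i\text{ and all }(w,S).
$$
Let protocol $i$ be private at $\Lambda^i$, with download $D_i\le\min\{D^*(\Lambda^i)+\delta,\ K-M\}$.

For $\Lambda\in\Omega_i$, any protocol designed for $\Lambda$ can be used at the known profile $\Lambda^i$ through Lemma 3, with $F_1=1-\delta$. Hence $D^*(\Lambda^i)\le D^*(\Lambda)+\delta K$, and so
$$
D_i\le D^*(\Lambda)+\delta+\delta K\qquad\text{for }\Lambda\in\Omega_i. \tag{4}
$$

Choose continuous functions $\psi_i\ge0$ on the closed simplex, supported in $\Omega_i$, whose sum is at most $1$ everywhere and equals $1$ on $\Omega$. Put $\Pi=\prod_{V\in\mathcal S}\lambda_{\bar V}$, and define
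$$
H_{i,w,S}=p_{\Lambda^i}(S\mid w)\,\lambda_{\bar S}\,Z_w\,\Pi,\qquad u_i=(1-\delta)^2\,\psi_i/\Pi .
$$
Each $H_{i,w,S}$ is a homogeneous polynomial in $\Lambda$ with nonnegative coefficients. On $\mathcal P$ it equals $\Pi\,p_{\Lambda^i}(S\mid w)/p_\Lambda(S\mid w)$. Each $u_i$, extended by zero, is continuous on the closed simplex, and $\sum_iu_iH_{i,w,S}\le1-\delta$ there.

By the Weierstrass theorem, there are polynomials $G_i$ such that, on the closed simplex,
$$
G_i>u_i\ge0\qquad\text{and}\qquad 1-\sum_iG_iH_{i,w,S}>0\quad\text{for all }(w,S).
$$
Homogenize these positive polynomials and apply Pólya's theorem to them. For large $L$, we obtain homogeneous polynomials $a_{i,w,S}$ of degree $L$ that equal $G_iH_{i,w,S}$ on the simplex. Both the $a_{i,w,S}$ and $(x_1+\dots+x_K)^L-\sum_ia_{i,w,S}$ have nonnegative coefficients.

The user draws $L$ samples and records their counts $(n_1,\dots,n_K)$. It selects protocol $i$ with probability equal to the coefficient of $x_1^{n_1}\cdots x_K^{n_K}$ in $a_{i,w,S}$, divided by $\binom L{n_1,\dots,n_K}$. These probabilities sum to at most $1$.

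Overall, protocol $i$ is selected with probability $G_iH_{i,w,S}$. So Lemma 3 applies at every profile, with $F_i=G_i\Pi\ge(1-\delta)^2\psi_i$. For $\Lambda\in\Omega$, Lemma 3 and (4) give
$$
D(\Lambda)\le\sum_i\psi_i(\Lambda)D_i+2\delta K\le D^*(\Lambda)+\delta+3\delta K .
$$
Taking $\delta$ small completes the proof. ∎

### E. Proof of Theorem 4(a)

We obtain the factor $Z_w$ in (3) as a stationary probability of a Markov chain. The states are the sets $P\subseteq\mathcal K$ with $|P|\le M$. Put $\rho_j=(M-j)/(K-1-j)$, so that $\rho=\rho_0>\rho_1>\dots>\rho_M=0$.

Step $t$ of the chain uses a sample $Y_t$ and an independent variable $\xi_t$, uniform on $(0,1]$. It applies the map
$$
\Phi_t(P)=\begin{cases}P,&Y_t\in P,\\ P\cup\{Y_t\},&Y_t\notin P\text{ and }\xi_t\le\rho_{|P|},\\ \emptyset,&\text{otherwise.}\end{cases}
$$
The chain is irreducible. Let $\nu$ be its stationary law.

**Lemma 6.** *There is a number $\zeta=\zeta(\Lambda)$ such that*
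$$
\nu\{P:w\notin P\}=\frac{Z_w}{m\zeta}\quad\text{for all }w,\qquad 1\le\zeta\le1+\frac M{(K-M-1)\sigma}.
$$

**Basic test.** We use coupling from the past [12]. Let $\Psi_t=\Phi_1\circ\dots\circ\Phi_t$. Let $\tau$ be the first $t$ for which the statement "$w\notin\Psi_t(P)$" has the same truth value for all states $P$. It keeps this value at all later times. The basic test accepts if the statement is true and a separate sample $Y_0$ lies outside $S$.

Call step $t$ *resetting* if $\xi_t>\rho$. Such a step fixes $P$ if $Y_t\in P$, and sends $P$ to $\emptyset$ otherwise. No state contains $M+1$ indices. So a block of $M+1$ consecutive resetting steps with distinct samples composes to a constant map.

Let $\theta$ be the probability that a given block has this form. We have $\rho\le\frac43M\lambda_{\max}$, because $K\ge4$ and $\lambda_{\max}\ge1/K$. Hence
$$
\theta\ge(1-\rho)^{M+1}\sigma^M,\qquad \theta\ge1-(M+1)\rho-\binom{M+1}2\lambda_{\max}\ge1-\eta . \tag{5}
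$$
In particular, $\tau$ is finite almost surely.

If $P_0$ is drawn independently from $\nu$, then $\Psi_t(P_0)$ has law $\nu$ for every $t$. On the event $\tau\le t$, the truth value found by the test is that of "$w\notin\Psi_t(P_0)$". Letting $t\to\infty$, we see that the test accepts with probability $\lambda_{\bar S}\,\nu\{P:w\notin P\}$.

By Lemma 6, this is (3) with $F=1/\zeta$. Since $\Delta\le K-M-1$,
$$
D=N+\Delta(1-1/\zeta)\le N+\Delta(\zeta-1)\le N+M/\sigma .
$$

**The protocol.** The basic test typically reads $M+1$ samples. The following implementation typically reads only $M$.

*Step 1:* The user draws $(Y_t,\xi_t)$ for $t=1,\dots,M$. Let $\mathcal G$ be the event that these steps are all resetting, and that $Y_1,\dots,Y_M$ are distinct and lie outside $S\cup\{w\}$. If $\mathcal G$ occurs, the user accepts at once.

*Step 2:* Otherwise, the user draws $Y_0$. If $w,Y_0,Y_1,\dots,Y_M$ are all distinct, it exchanges $Y_0$ and $Y_1$.

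*Step 3:* The user runs the basic test on the resulting sequence, drawing further samples as needed.

The condition for the exchange is symmetric in $Y_0$ and $Y_1$, so the exchange preserves the joint law of the samples. Performing the exchange rule and the basic test in all cases would therefore give the acceptance probability computed above. It remains to check that, on $\mathcal G$, this would lead to acceptance for every value of $Y_0$.

If the exchange takes place, the new $Y_0$ is the old $Y_1$, which lies outside $S$. If it does not, then $Y_0\in\{w,Y_1,\dots,Y_M\}$, which again lies outside $S$. In both cases, the first $M$ steps are resetting, and their samples are distinct and different from $w$. Thus $\Psi_M(P)$ is either $\emptyset$ or the set of these $M$ samples, and it avoids $w$. So the basic test accepts, as required.

Finally, split the steps $t>M$ into blocks of length $M+1$. These blocks are independent of $\mathcal G$. Hence, for every input $(w,S)$, the expected number of samples is at most
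$$
M+\mathbb P(\mathcal G^c)\Big(1+\frac{M+1}\theta\Big).
$$
A union bound gives
$$
\mathbb P(\mathcal G^c)\le M\rho+\binom M2\lambda_{\max}+M(M+1)\lambda_{\max}\le\eta .
$$
Together with (5), this gives both bounds on $\bar L(\Lambda)$. ∎

## Appendix

### A. Proof of Lemma 1

(a) If $Q$ serves $(w,S)$ for every $w\notin S$, then $H(A_Q)\ge I(A_Q;X_{\bar S}\mid X_S)=(K-M)B$. So $Q$ is not short.

(b) Start with $U_1=\emptyset$. For $i=1,\dots,N$, choose $w_i\notin U_i$ and a set $S_i\not\ni w_i$ such that $Q$ serves $(w_i,S_i)$, and put $U_{i+1}=U_i\cup S_i\cup\{w_i\}$. This is possible because $|U_i|\le(N-1)(M+1)<K$.

The message $X_{w_i}$ is independent of $X_{U_i\cup S_i}$, and is determined by these messages and $A_Q$. Hence
$$
H(A_Q\mid X_{U_i})\ge H(A_Q\mid X_{U_i\cup S_i})=B+H(A_Q\mid X_{U_{i+1}}).
$$
Summing over $i$ gives $H(A_Q)\ge NB$. ∎

### B. Proof of Lemma 2

Let $x=(x_1,\dots,x_K)$ be indeterminates. Define $x_{\bar S}$ and $Z_w(x)$ as in (1), with $x$ in place of $\Lambda$. For a set $E$ of queries, put
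$$
f_{w,S}(x)=\sum_{y\in\mathcal K^L}\kappa(E\mid w,S,y)\,x_{y_1}\cdots x_{y_L},\qquad
F_E(x)=\frac1T\sum_{S\in\mathcal S}\sum_{w\notin S}\frac{x_w\,f_{w,S}(x)}{x_{\bar S}} .
$$
Each $f_{w,S}$ is a homogeneous polynomial of degree $L$. The rational function $F_E$ is also homogeneous of degree $L$, and its denominator divides $\prod_Sx_{\bar S}$. At a profile $\Lambda$, these functions equal $\mathbb P(\mathbf Q\in E\mid w,S)$ and $\mathbb P(\mathbf Q\in E)$, respectively.

By (1), privacy at $\Lambda$ means that, for all $E$ and $w$,
$$
\sum_{V\not\ni w}\frac{f_{w,V}(x)}{x_{\bar V}}=F_E(x)\,Z_w(x) \tag{6}
$$
holds at $x=\Lambda$. Both sides are homogeneous of degree $L-1$. So (6) holds on the cone over the given open set of profiles, and this cone is open in $\mathbb R^K$. Therefore (6) is an identity of rational functions. This proves universal privacy.

By Lemma 1(a), we can assign to each short query a map $S\mapsto w(S)\notin S$ such that the query serves none of the pairs $(w(S),S)$. There are finitely many such maps. Let $E$ be the set of short queries that are assigned one particular map. By decodability, $f_{w(S),S}=0$ for every $S$.

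The linear forms $x_{\bar S}$ are pairwise nonproportional primes of $\mathbb R[x]$. Fix $S$, and let $\operatorname{ord}$ denote the exponent of $x_{\bar S}$ in a rational function, with $\operatorname{ord}0=\infty$. Apply (6) with $w=w(S)$.

- On the left, the term $V=S$ is zero, and every other term has nonnegative order. So the left side has nonnegative order.
- In $Z_w$, the term $V=S$ has order $-1$, and every other term has order $0$. So $\operatorname{ord}Z_w=-1$.

It follows that $\operatorname{ord}F_E\ge1$. This holds for every $S$, and no other prime occurs in the denominator of $F_E$. Hence $F_E$ is a polynomial divisible by $\prod_Sx_{\bar S}$.

Summing over the finitely many sets $E$ shows that $F$ is a homogeneous polynomial of degree $L$, or zero, and is divisible by this product. The product has degree $T$ and is a constant multiple of $\Theta$. The lemma follows. ∎

### C. Proof of Lemma 3

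Given $\mathbf W=w$, the probability that $\mathbf S=S$ and protocol $i$ is selected equals $F_i\,p_{\Lambda^i}(S\mid w)$. So protocol $i$ is selected with probability $F_i$, and conditional on this selection, $\mathbf S$ has law $p_{\Lambda^i}(\cdot\mid w)$.

Protocol $i$ is private at $\Lambda^i$. Its query therefore has a conditional law that does not depend on $w$, with expected cost $D_i$. The MDS query is fixed and has probability $1-\sum_iF_i$. The resulting mixture does not depend on $w$ and has the stated expected cost. ∎

### D. Proof of Lemma 4

Bregman's theorem [17] states that a square zero-one matrix with positive row sums $r_i$ has permanent at most $\prod_i\varphi(r_i)$, where $\varphi(r)=(r!)^{1/r}$. The function $\varphi$ is increasing. Moreover,
$$
\Big(\frac{\varphi(m+1)}{\varphi(m)}\Big)^{m+1}=\frac{m+1}{\varphi(m)}\le e,
$$
because $(m+1)^m/m!=\prod_{i=1}^m(1+1/i)^i\le e^m$. Hence $\varphi(m+1)\le e^{1/m}\varphi(m)$.

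Exactly $m$ sets in $\mathcal S$ avoid $y_i$. So row $i$ of $R_V$ has sum
$$
m-\mathbf 1[y_i\notin V]+\mathbf 1[y_i\notin S]\le m+\mathbf 1[y_i\in V].
$$
Let $\beta_V\in[0,1]$ be the fraction of the samples that lie in $V$. Using $T=\alpha m$ and convexity of the exponential,
$$
\operatorname{per}R_V\le(m!)^\alpha e^{\alpha\beta_V}\le(m!)^\alpha\big(1+(e^\alpha-1)\beta_V\big).
$$
Every index belongs to at most a fraction $\rho$ of the sets $V\not\ni w$. So the average of $\beta_V$ over these sets is at most $\rho$, and
$$
h(y)\le\frac{\alpha^T(m!)^\alpha}{T!}\,\big(1+(e^\alpha-1)\rho\big).
$$

Put $s(r)=r!\,e^r/r^r$. This sequence is increasing, since $s(r+1)/s(r)=e/(1+1/r)^r>1$. Stirling's bound gives $s(r)\le e\sqrt r$. Therefore
$$
\frac{\alpha^T(m!)^\alpha}{T!}=\frac{s(m)^\alpha}{s(T)}\le s(m)^{\alpha-1}\le(e\sqrt m)^{\alpha-1},
$$
and $h(y)\le1/c$. ∎

### E. Proof of Lemma 5

The variable $g_V$ is geometric, so $\mathbb P(g_V\ge j)=\lambda_V^{\,j}=\mathbb P(g_V=j)/\lambda_{\bar V}$. It is independent of $g-g_V$. Hence
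$$
\mathbb E\,c_V=\sum_{j\ge0}\mathbb P(g_V\ge j)\,\mathbb P(g-g_V\le b-j)=\frac{\mathbb P(g\le b)}{\lambda_{\bar V}} .
$$

If $g\le b$, then $c_V=g_V+1$ for all $V$, and $\sum_{V\not\ni w}c_V\le m+b$. If $g=b+k$ with $k\ge1$, then $c_V=\max\{g_V-k+1,0\}\le g_V$. In this case either all of the $c_V$ vanish, or some $c_U$ is positive and
$$
\sum_Vc_V\le(g_U-k+1)+(g-g_U)=b+1\le m+b .
$$

For the last claim, note that no $c_V$ changes if every $g_U$ is replaced by $g'_U=\min\{g_U,b+1\}$. Also, if $\sum_Ug'_U\ge2b+2$, then $\sum_{U\ne V}g'_U\ge b+1$ for every $V$, and all of the $c_V$ vanish.

The user reads the streams in turn. It leaves stream $U$ once one sample has fallen outside $U$, or once $b+1$ samples have fallen inside. It stops altogether as soon as $2b+2$ samples in total have fallen inside their sets. If this happens, at most $T-1$ samples have fallen outside. If it does not, at most $2b+1$ have fallen inside and at most $T$ outside. In both cases, at most $T+2b+1$ samples are read. ∎

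### F. Proof of Lemma 6

Let $P_t=\{Y_1,\dots,Y_t\}$, with $P_0=\emptyset$. Let $s_j=\rho_0\rho_1\cdots\rho_{j-1}$ for $j\le M$, with $s_0=1$, and let $s_j=0$ for $j>M$. For a set $P$ that avoids $w$, the number $s_{|P|}$ is the fraction of the $m$ sets $V\not\ni w$ that contain $P$.

Start the chain at $\emptyset$. It is in state $P$ at time $t$, without having returned to $\emptyset$, exactly when $P_t=P$ and all $|P|$ attempts to enlarge the state have succeeded. This event has probability $\mathbb P(P_t=P)\,s_{|P|}$.

The stationary law of a finite irreducible chain is proportional to the expected number of visits during one excursion. Hence
$$
\nu(P)=\frac1\zeta\sum_{t\ge0}\mathbb P(P_t=P)\,s_{|P|},\qquad\text{where }\ \zeta=\sum_{t\ge0}\mathbb E\,s_{|P_t|}\ge1 .
$$
Summing over the states that avoid $w$ gives
$$
\zeta\,\nu\{P:w\notin P\}=\frac1m\sum_{V\not\ni w}\sum_{t\ge0}\mathbb P(P_t\subseteq V)=\frac1m\sum_{V\not\ni w}\sum_{t\ge0}\lambda_V^{\,t}=\frac{Z_w}m .
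$$

While $|P_t|=j\le M$, the next sample is new with probability at least $\sigma$. So the expected number of times $t$ with $|P_t|=j$ is at most $1/\sigma$. Since $s_j\le\rho^j$,
$$
\zeta-1\le\sum_{j=1}^M\frac{\rho^j}\sigma\le\frac\rho{(1-\rho)\sigma}=\frac M{(K-M-1)\sigma}.
$$
This completes the proof. ∎
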